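\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{thme}{Theorem}

\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Stability Proof for Fast Sampled-Data Boundary Control of a Class of
Reaction-Diffusion PDEs with Collocated Sensing and Actuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Rathnayake, Diagne and Karafyllis on
observer-based sampled-data backstepping control of a constant-coefficient
reaction-diffusion PDE with collocated sensing and Robin actuation. The theorem asserts
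exponential stability under all sampling schedules of small enough diameter, in the $L^2$
norm of the observer state and the $H^1$ norm of the observer error. Modal truncation,
input-to-state stability estimates and the small-gain argument are replaced by one energy
inequality on one holding interval. The proof covers every decay rate reached by the
original argument, needs a weaker lower bound on the Robin coefficient, and gives an
admissible diameter in closed form. The $L^2$ estimate holds for all $L^2$ data. The $H^1$
estimate requires an initial observer error in $H^1$ that vanishes at the Dirichlet end, a
compatibility condition which is tacit in the original statement and is shown to be
necessary. In the original numerical example, the admissible diameter grows by a factor of
about thirty.
\end{abstract}

\section{Introduction}

A digital controller refreshes its output at isolated instants and holds it in between. A
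feedback law designed in continuous time is therefore usable only if it tolerates such a
hold, preferably at irregular instants. In finite dimensions, this is commonly verified with
a Lyapunov function in which the error due to sampling carries a weight that decreases
between samples \cite{NHT,NTC,Fridman}.

For infinite-dimensional systems, periodic sampling is analyzed by operator-theoretic methods
in \cite{LRT}. Matrix inequality conditions are available for parabolic PDEs with distributed
actuation \cite{FB} and with finite-dimensional boundary controllers \cite{KF,SF}, and the
impulsive-systems framework of \cite{BFP} includes a reaction-diffusion example with
periodically sampled boundary feedback. Sampled backstepping controllers are treated by
looped functionals in \cite{DBPD} for hyperbolic systems, and by modal truncation and a
small-gain argument in \cite{KK18} for parabolic systems under state feedback.

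Rathnayake, Diagne and Karafyllis \cite{RDK} carry the method of \cite{KK18} over to output
feedback with Robin actuation and a collocated boundary measurement. Their main result
\cite[Theorem~1]{RDK} is exponential stability under fast aperiodic sampling. Its proof, the
only one known to us, has to control two boundary traces pointwise in time. The first is the
output error, which drives the observer and is bounded through an $H^1$ estimate from
\cite[Theorem~5.8]{KK19}. The second arises when the input holding error is differentiated,
and is avoided by replacing the control gain with a finite eigenfunction expansion. The
input-to-state stability (ISS) estimate \cite[Theorem~5.3]{KK19} and a small-gain argument
then close the loop, after the truncation order and the sampling diameter have been chosen in
turn.

This paper proves the theorem without these steps. We transform the plant instead of the
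observer, so that the output error never appears. We then add the squared holding error,
weighted by the remaining holding time, to the energy of the transformed plant. The derivative
of this sum is obtained by inserting one test function into the heat equation, and its sign is
settled by a difference of squares (Lemma~\ref{lem:hold}). Summing over the holding intervals
gives the theorem. The proof uses no result of \cite{RDK,KK18,KK19}. The backstepping
identities and well-posedness are proved as well, and the only PDE theory taken for granted is
the Fourier series solution of the unforced heat equation.

The ingredients have earlier sources. The kernels, and the duality between controller and
observer, are due to Smyshlyaev and Krstic \cite{SK04,SK05}. Working with the plant state and
the observer error is the classical route to the separation principle; see, e.g., \cite{CVK}
for continuous-time backstepping. The decreasing weight is borrowed from \cite{NHT,NTC}, and
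its proportionality to the remaining time from \cite{Fridman}. The event-triggered analyses in
\cite{RDEK}, \cite[Section~4]{RDK} and \cite{RD} already differentiate the holding error
without truncation and absorb the resulting traces into the dissipation, with a triggering
rule keeping that error small. Our contribution is to combine these ideas into a direct proof
for prescribed schedules. The event-triggered results of \cite{RDK} are not revisited.

Section~2 describes the closed loop and settles its well-posedness. Section~3 contains the
stability proof. Section~4 evaluates the sampling bound on an example, and Section~5 concludes.

\medskip
\noindent\textit{Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product
and norm of $L^2=L^2(0,1)$, and $u[t]$ for the profile $u(\cdot,t)$. The space
$X=\{f\in H^1(0,1):f(0)=0\}$ is normed by $\|f'\|$, which dominates both $\|f\|$ and $|f(1)|$.
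For $\theta\in\mathbb{R}$ and $f,g\in X$, let
\[
a_\theta(f,g)=\eps\ip{f'}{g'}+\eps\theta f(1)g(1),
\]
where $\eps>0$ is the diffusion coefficient. If $\theta>-1$, then $a_\theta$ is an inner
product on $X$, and $\|f\|_\theta=a_\theta(f,f)^{1/2}$ is equivalent to $\|f'\|$. For
$f\in X\cap C^2([0,1])$ and $g\in X$, integration by parts reads
\begin{equation}\label{green}
a_\theta(f,g)=-\eps\ip{f''}{g}+\eps\big(f'(1)+\theta f(1)\big)g(1).
\end{equation}

\section{Observer-Based Backstepping Control and Its Emulation}

Let $\eps,\lambda>0$. The plant is
\begin{subequations}\label{plant}
\begin{align}
u_t&=\eps u_{xx}+\lambda u,\qquad u(0,t)=0,\label{plant1}\\
u_x(1,t)+qu(1,t)&=U(t).\label{plant2}
\end{align}
\end{subequations}
With the observer error denoted by $\tilde u=u-\hat u$, the observer of \cite{RDK} is
\begin{subequations}\label{obs}
\begin{align}
\hat u_t&=\eps\hat u_{xx}+\lambda\hat u+p_1(x)\tilde u(1,t),\qquad \hat u(0,t)=0,\\
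\hat u_x(1,t)+q\hat u(1,t)&=U(t)+p_{10}\tilde u(1,t).
\end{align}
\end{subequations}

\begin{ass}\label{ass}
The number $r:=q-\lambda/(2\eps)$ satisfies $r>-1$.
\end{ass}

This is weaker than the assumption $r>0$ of \cite{RDK}. The gains are built from the smooth
kernel
\begin{equation}\label{kernel}
K(x,y)=-\frac{\lambda}{2\eps}\,y\,G\Big(\frac{\lambda(x^2-y^2)}{4\eps}\Big),\qquad
G(s)=\sum_{n\ge0}\frac{s^n}{n!\,(n+1)!}.
\end{equation}
Setting $k_\theta(y)=\theta K(1,y)+K_x(1,y)$, which belongs to $X$, we take
\begin{equation}\label{gains}
k=k_r,\qquad p_1=-\eps k_q,\qquad p_{10}=\frac{\lambda}{2\eps}.
\end{equation}
The continuous-time control law is $U(t)=\ip{k}{\hat u[t]}$. These are exactly the gains of
\cite{RDK}, where \eqref{kernel} is written with a Bessel function and the observer kernel is
$P(x,y)=K(y,x)$. The backstepping operator and its $L^2$ adjoint are
\[
(\K f)(x)=f(x)-\int_0^xK(x,y)f(y)\,dy,\qquad
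(\K^*g)(y)=g(y)-\int_y^1K(x,y)g(x)\,dx.
\]
Note that $(\K^*g)(1)=g(1)$. One identity serves both the controller and the observer.

\begin{prop}\label{prop:K}
The operators $\K$ and $\K^*$ are bounded and boundedly invertible on $L^2$ and on $X$. For
all $\theta\in\mathbb{R}$ and $f,g\in X$,
\begin{equation}\label{id}
a_\theta(\K f,g)=a_{\theta+p_{10}}(f,\K^*g)-\lambda\ip{f}{\K^*g}-\eps\ip{k_\theta}{f}g(1).
\end{equation}
\end{prop}

\begin{proof}
Each operator has the form $\mathrm{Id}-N$, where $N$ is a Volterra operator with bounded
kernel, so the Neumann series inverts it on $L^2$. Since $K$ is smooth and $K(x,0)=0$, the
operator $N$ maps $L^2$ boundedly into $X$. Hence $\mathrm{Id}-N$ and its inverse
$\mathrm{Id}+N(\mathrm{Id}-N)^{-1}$ are bounded on $X$.

By density, it suffices to prove \eqref{id} for $f\in X\cap C^2([0,1])$. From $sG''+2G'=G$ and
$G(0)=1$ we get $\eps(K_{xx}-K_{yy})=\lambda K$ and $K(x,x)=-p_{10}x$. Integrating by parts
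twice, with $f(0)=K(x,0)=0$, gives
\[
\eps(\K f)''-\K(\eps f''+\lambda f)
=-\Big(\lambda+2\eps\frac{d}{dx}K(x,x)\Big)f
-\int_0^x\big(\eps K_{xx}-\eps K_{yy}-\lambda K\big)f(y)\,dy=0.
\]
Moreover,
\begin{equation}\label{bdry}
(\K f)'(1)+\theta(\K f)(1)=f'(1)+(\theta+p_{10})f(1)-\ip{k_\theta}{f}.
\end{equation}
Expanding $a_\theta(\K f,g)$ and $a_{\theta+p_{10}}(f,\K^*g)$ by \eqref{green} and subtracting
yields \eqref{id}.
\end{proof}

\subsection{Emulation of the Controller}

A \emph{sampling schedule} is a sequence $0=t_0<t_1<\cdots$ tending to infinity, and its
\emph{diameter} is $\sup_j(t_{j+1}-t_j)$. Between $t_j$ and $t_{j+1}$, the input in
\eqref{plant} and \eqref{obs} is held at the value
\begin{equation}\label{hold}
U_j=\ip{k}{\hat u[t_j]}.
\end{equation}
Let $I=[0,\infty)\setminus\{t_0,t_1,\dots\}$. As in \cite{RDK}, a \emph{solution} is a pair
$u,\hat u\in C^0([0,\infty);L^2)\cap C^1([0,1]\times I)$, with
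$u[t],\hat u[t]\in C^2([0,1])$ for $t>0$, that satisfies \eqref{plant} and \eqref{obs} with
$U=U_j$ on each interval $(t_j,t_{j+1}]$. Time derivatives at $t_{j+1}$ are taken from the
left.

We introduce the transformed states and two fixed elements of $X$,
\begin{equation}\label{vars}
w=\K u,\qquad \tilde w=(\K^*)^{-1}\tilde u,\qquad
\psi(x)=\frac{x}{1+r},\qquad \ell=(\K^*)^{-1}k.
\end{equation}
The holding error is measured against the \emph{state} feedback:
\begin{equation}\label{d}
d(t)=U_j-\ip{k}{u[t]}=U_j-\ip{\ell}{w[t]},\qquad t\in[t_j,t_{j+1}).
\end{equation}
It is thus reset at each sample to $d(t_j)=-\ip{k}{\tilde u[t_j]}$ rather than to zero.

\begin{prop}\label{prop:target}
Under Assumption~\ref{ass}, every solution satisfies, for all $t\in I$ and $g\in X$,
\begin{align}
\ip{w_t}{g}&=-a_r(w-d\psi,\,g),\label{tw}\\
\ip{\tilde w_t}{g}&=-a_q(\tilde w,g).\label{te}
\end{align}
\end{prop}

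\begin{proof}
By \eqref{green} and \eqref{gains}, the plant and the difference of \eqref{plant} and
\eqref{obs} give, for $f\in X$ and $t\in(t_j,t_{j+1})$,
\begin{align}
\ip{u_t}{f}&=-a_q(u,f)+\lambda\ip{u}{f}+\eps U_jf(1),\label{wu}\\
\ip{\tilde u_t}{f}&=-a_{q+p_{10}}(f,\tilde u)+\lambda\ip{f}{\tilde u}
+\eps\ip{k_q}{f}\tilde u(1,t).\label{we}
\end{align}
Take $f=\K^*g$ in \eqref{wu} and apply \eqref{id} with $\theta=r$ to the pair $(u,g)$. The
result is $\ip{w_t}{g}=-a_r(w,g)+\eps\,d\,g(1)$, which is \eqref{tw} because
$a_r(\psi,g)=\eps g(1)$. Applying \eqref{id} with $\theta=q$ to the pair $(f,\tilde w)$ turns
\eqref{we} into $\ip{\tilde w_t}{\K f}=-a_q(\K f,\tilde w)$. Since $\K X=X$, this is
equivalent to \eqref{te}.
\end{proof}

\subsection{Well-posedness}

We recall separation of variables for the heat equation. The eigenvalue problem
$-\eps\phi''=\rho\phi$, $\phi(0)=\phi'(1)+q\phi(1)=0$, with $q>-1$, has eigenfunctions $\phi_n$
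that form an orthonormal basis of $L^2$, and its eigenvalues $\rho_n$ satisfy
\begin{equation}\label{parseval}
\|f\|_q^2=\sum_n\rho_n\ip{f}{\phi_n}^2,\qquad f\in X.
\end{equation}
For $f\in L^2$, the series $S(t)f=\sum_ne^{-\rho_nt}\ip{f}{\phi_n}\phi_n$ is continuous in
$L^2$ for $t\ge0$. On $[0,1]\times(0,\infty)$ it is a smooth solution of $v_t=\eps v_{xx}$ with
the above boundary conditions.

\begin{prop}\label{prop:wp}
Under Assumption~\ref{ass}, for every sampling schedule and all $u[0],\hat u[0]\in L^2$ there
is exactly one solution. It satisfies $\tilde w[t]=S(t)\tilde w[0]$.
\end{prop}

\begin{proof}
Taking $g=\phi_n$ in \eqref{te} forces $\tilde w[t]=S(t)\tilde w[0]$. Conversely, this formula
defines a function $\tilde u=\K^*\tilde w$ that is smooth for $t>0$ and satisfies \eqref{we}.
By \eqref{green}, it then solves the difference of \eqref{plant} and \eqref{obs} classically.
It remains to solve \eqref{plant} on successive intervals with the known constant input
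$U_j=\ip{k}{u[t_j]-\tilde u[t_j]}$, and to set $\hat u=u-\tilde u$.

Let $\omega=\sqrt{\lambda/\eps}$. Both $\sin\omega x$ and
$x\cos\omega x-2\eps\omega t\sin\omega x$ satisfy \eqref{plant1}. If the left side of
\eqref{plant2} vanishes for the first, then for the second it equals the constant
$\cos\omega-\omega/\sin\omega\neq0$. So a multiple $z$ of one of them solves \eqref{plant} with
$U\equiv1$, and
\[
u[t]=U_jz[t]+e^{\lambda(t-t_j)}S(t-t_j)\big(u[t_j]-U_jz[t_j]\big)
\]
is a solution on $[t_j,t_{j+1}]$. It is the only one, because for any solution the function
$e^{-\lambda t}(u-U_jz)$ satisfies \eqref{te}.
\end{proof}

\section{Stability of the Observer-Based Sampled-Data Control}

Assumption~\ref{ass} is in force throughout this section. We first fix the constants.
Lemma~\ref{lem:err} then records the decay of the observer error, Lemma~\ref{lem:hold} treats
one holding interval, and Theorem~\ref{thm} follows by summation.

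\begin{dfn}\label{dfn}
Let $\mu=\inf_{f\in X\setminus\{0\}}\|f\|_r^2/\|f\|^2>0$ be the decay rate of \eqref{tw} with
$d=0$, that is, the smallest eigenvalue of $-\eps\,d^2/dx^2$ under $f(0)=f'(1)+rf(1)=0$. Let
$\alpha=\|\psi\|_r=\sqrt{\eps/(1+r)}$, and let $\beta>0$ satisfy $\beta\ge\|\ell\|_r$. For
$\sigma\in(0,\mu)$, put
\begin{equation}\label{T}
\delta=1-\frac{\sigma}{\mu},\qquad
T^*=\frac{1}{2\sigma+2\alpha\beta/\delta},\qquad
\kappa=\frac{\alpha}{\beta T^*}.
\end{equation}
\end{dfn}

\begin{lemm}\label{lem:err}
For all $t\ge0$, $\|\tilde w[t]\|\le e^{-\mu t}\|\tilde w[0]\|$. If $\tilde w[0]\in X$, then
also $\|\tilde w[t]\|_q\le e^{-\mu t}\|\tilde w[0]\|_q$.
\end{lemm}

\begin{proof}
Since $q>r$, we have $\rho_n=\|\phi_n\|_q^2\ge\|\phi_n\|_r^2\ge\mu$. Now apply Parseval's
identity and \eqref{parseval} to $\tilde w[t]=S(t)\tilde w[0]$.
\end{proof}

\begin{lemm}\label{lem:hold}
If $t_{j+1}-t_j\le T^*$, then for every $\tau\in[t_j,t_{j+1}]$,
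\begin{equation}\label{step}
e^{2\sigma(\tau-t_j)}\|w[\tau]\|^2\le\|w[t_j]\|^2+\kappa(\tau-t_j)\ip{k}{\tilde u[t_j]}^2.
\end{equation}
\end{lemm}

\begin{proof}
The function
\[
V(t)=\|w[t]\|^2+\kappa(\tau-t)\,d^2(t)
\]
is continuous on $[t_j,\tau]$ and differentiable on $(t_j,\tau)$. Put $f_1=d\psi$ and
$f_2=\kappa(\tau-t)\,d\,\ell$. By \eqref{d}, $\dot d=-\ip{w_t}{\ell}$, so \eqref{tw} with
$g=w-f_2\in X$ gives
\[
\dot V=2\ip{w_t}{w-f_2}-\kappa d^2=-2a_r(w-f_1,\,w-f_2)-\kappa d^2.
\]
Since $\kappa T^*\beta=\alpha$, both $\|f_1\|_r$ and $\|f_2\|_r$ are at most $\alpha|d|$, and
the same bound holds for $f_\pm=(f_1\pm f_2)/2$. Young's inequality and $(1-\delta)\mu=\sigma$
yield
\begin{align*}
a_r(w-f_1,\,w-f_2)&=\|w-f_+\|_r^2-\|f_-\|_r^2\\
&\ge(1-\delta)\|w\|_r^2-\Big(\frac1\delta-1\Big)\|f_+\|_r^2-\|f_-\|_r^2
\;\ge\;\sigma\|w\|^2-\frac{\alpha^2}{\delta}d^2.
\end{align*}
Therefore, by \eqref{T},
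\[
\dot V+2\sigma V\le\Big(\frac{2\alpha^2}{\delta}+2\sigma\kappa T^*-\kappa\Big)d^2
=\frac{\alpha}{\beta}\Big(\frac{2\alpha\beta}{\delta}+2\sigma-\frac1{T^*}\Big)d^2=0.
\]
Hence $e^{2\sigma(\tau-t_j)}V(\tau)\le V(t_j)$, which is \eqref{step}.
\end{proof}

\begin{thme}\label{thm}
Let Assumption~\ref{ass} hold, let $\sigma\in(0,\mu)$, and let $T^*$ be given by \eqref{T}.
There is a constant $M$ such that, for every sampling schedule of diameter at most $T^*$ and
all $u[0],\hat u[0]\in L^2$, the unique solution of \eqref{plant}, \eqref{obs}, \eqref{hold}
satisfies
\begin{equation}\label{L2}
\|\hat u[t]\|+\|\tilde u[t]\|\le M\big(\|\hat u[0]\|+\|\tilde u[0]\|\big)e^{-\sigma t},
\qquad t\ge0.
\end{equation}
If moreover $\tilde u[0]\in H^1(0,1)$ and $\tilde u(0,0)=0$, then
\begin{equation}\label{H1}
\|\hat u[t]\|+\|\tilde u[t]\|+\|\tilde u_x[t]\|
\le M\big(\|\hat u[0]\|+\|\tilde u[0]\|+\|\tilde u_x[0]\|\big)e^{-\sigma t},\qquad t\ge0.
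\end{equation}
\end{thme}

\begin{proof}
By Lemma~\ref{lem:err},
$|\ip{k}{\tilde u[t_j]}|=|\ip{\K k}{\tilde w[t_j]}|\le\|\K k\|\,\|\tilde w[0]\|e^{-\mu t_j}$.
Multiply \eqref{step} by $e^{2\sigma t_j}$ and add over the holding intervals up to time $t$.
The sum telescopes to
\[
e^{2\sigma t}\|w[t]\|^2\le\|w[0]\|^2
+\kappa\|\K k\|^2\|\tilde w[0]\|^2\sum_{j\ge0}(t_{j+1}-t_j)e^{-2(\mu-\sigma)t_j}.
\]
Since $t_j\ge s-T^*$ for $s\in[t_j,t_{j+1}]$, the series is at most
$\int_0^\infty e^{-2(\mu-\sigma)(s-T^*)}ds$, a finite number independent of the schedule.
Together with Lemma~\ref{lem:err}, this bounds $e^{\sigma t}(\|w[t]\|+\|\tilde w[t]\|)$ by a
constant times $\|w[0]\|+\|\tilde w[0]\|$. By Proposition~\ref{prop:K} and
$u=\hat u+\tilde u$, the norms $\|w\|+\|\tilde w\|$ and $\|\hat u\|+\|\tilde u\|$ are
equivalent, which proves \eqref{L2}.

If $\tilde u[0]\in X$, then Proposition~\ref{prop:K} shows that $\tilde w[0]\in X$ and that
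$\|\tilde w\|_q$ is equivalent to $\|\tilde u_x\|$. Adding the second estimate of
Lemma~\ref{lem:err} to \eqref{L2} and enlarging $M$ gives \eqref{H1}.
\end{proof}

\begin{rmk}
Estimate \eqref{H1} is the conclusion of \cite[Theorem~1]{RDK}. The rates obtained in the
proof given there are all smaller than $\mu$, so each of them is covered. The constant $M$ is
uniform over the schedules, and no lower bound on $t_{j+1}-t_j$ is needed.
\end{rmk}

\begin{rmk}
The statement in \cite{RDK} asks for $H^1$ data and does not mention the compatibility
condition $\tilde u(0,0)=0$. The condition has to be understood there, because \eqref{H1}
implies it. Indeed, if $\tilde u[0]\in H^1(0,1)$ and \eqref{H1} holds, then
$f=\tilde u[t]-\tilde u[0]$ stays bounded in $H^1$ and tends to zero in $L^2$ as
$t\downarrow0$, so that
\[
\tilde u(0,0)^2=f(0)^2\le\|f\|^2+2\|f\|\,\|f'\|\longrightarrow0.
\]
Thus Theorem~\ref{thm} proves \eqref{H1} for all $H^1$ data for which it can hold. For any
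other data in $L^2$, only the behavior near $t=0$ changes: since $\sigma\le(1-\delta)\rho_n$,
we have $\rho_ne^{-2\rho_nt}\le e^{-2\sigma t}/(2\delta t)$, and \eqref{parseval} gives
$\|\tilde u_x[t]\|\le Ct^{-1/2}e^{-\sigma t}\|\tilde u[0]\|$ for $t>0$, with $C$ independent of
the data.
\end{rmk}

\begin{rmk}\label{rmk:four}
A nonlinear weight extends Theorem~\ref{thm} to schedules of diameter at most $T$ for any
$T<4T^*$, with $M$ depending on $T$. In the proof of Lemma~\ref{lem:hold}, replace
$\kappa(\tau-t)$ by $(\alpha/\beta)(\eta-1)$, where $\eta(t)=4T^*/(4T^*-\tau+t)$. Then
$\|f_\pm\|_r\le\alpha\eta|d|/2$ and $\dot\eta=-\eta^2/(4T^*)$, so the same computation gives
\[
\dot V+2\sigma V\le\frac{\alpha}{\beta}
\Big(\frac{\alpha\beta}{2\delta}\eta^2+2\sigma(\eta-1)-\frac{\eta^2}{4T^*}\Big)d^2
=-\frac{\sigma\alpha}{2\beta}(\eta-2)^2d^2\le0.
\]
Hence \eqref{step} holds with $\kappa$ replaced by $\alpha/(\beta(4T^*-T))$, and the summation
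goes through with $T$ in place of $T^*$.
\end{rmk}

\section{Numerical Example}

We evaluate \eqref{T} for the data of \cite[Section~5]{RDK}, namely $\eps=1$, $\lambda=10$,
$q=5.1$ and $\sigma=0.0266$. For this purpose only, we use the known inverse
$(\K^{-1}f)(x)=f(x)+\int_0^xL(x,y)f(y)\,dy$, where $L$ is given by \eqref{kernel} with the sign
of the argument of $G$ reversed \cite{SK04}. Substituting it into \eqref{bdry} with $\theta=r$
shows that $\ell(y)=qL(1,y)+L_x(1,y)$. Thus $\ell(1)=-13$ and, after rounding,
\[
\ell(y)\approx0.3907y-7.0374y^3-4.8623y^5-1.2870y^7-0.1858y^9-0.0171y^{11}-0.0011y^{13}.
\]
With $r=0.1$, we find $\mu\approx2.663$, $\alpha\approx0.953$ and
$\beta=\|\ell\|_r\approx20.32$, so that $T^*\approx0.0255$. The small-gain conditions of
\cite{RDK} allow a diameter of about $8\times10^{-4}$ at the same decay rate, which is roughly
thirty times smaller. By Remark~\ref{rmk:four}, the diameter $0.1$ is admissible too. This
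comparison concerns the example only, and we do not claim that \eqref{T} is optimal.

\section{Conclusion}

The sampled-data stability theorem of \cite{RDK} has been derived from one energy inequality.
Over a short holding interval, the backstepping energy of the plant decays up to a term
proportional to the length of the interval and to the squared observer error at its start.
These terms add up to a Riemann sum of a decaying exponential. Under the condition
$q>\lambda/(2\eps)-1$, the argument gives an explicit admissible diameter for every decay rate
below that of the target system, with the $L^2$ estimate for all $L^2$ data and the $H^1$
estimate for all compatible initial observer errors.

\end{document}
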